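# A Worst-Case Memory–Error Tradeoff for Learning Harmonic Orderings with Tied Constraints

Claude

*Autonomous unpublished manuscript*

Constraint Demotion learns a totally ranked grammar on $N$ constraints with $O(N^2)$ errors while remembering only its current hierarchy. Tesar and Smolensky (1998) asked whether the approach extends to target grammars in which tied constraints pool their violations. This article proves that its economy does not extend. Consider any learner, deterministic or randomized, that keeps $S\ge N$ bits between examples and whose hypotheses order violation profiles without cycles. For large $N$, on a suitable constraint system and with the worst target and order of data, it makes $\exp(\Omega(N^2/(S\log^4N)))$ errors. The target has just one stratum of tied constraints and gives every input a unique output. No computational assumption is used. On the same system, $O(N^2\log N)$ bits suffice for $O(N^2)$ errors. For these learners, the memory needed for a polynomial error bound is therefore $N^2$, up to logarithmic factors.

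*Keywords:* Optimality Theory, learnability, stratified hierarchies, error-driven learning, memory lower bounds

Does a learner gain anything from the assumption that constraints are totally ranked? Counting grammars suggests that the gain is small. There are $N!$ total rankings and at most $N^N$ hierarchies with ties, so either kind can be written down in about $N\log N$ bits. Tesar and Smolensky (1998:sec. 4.1; henceforth T&S) nevertheless expected a large gain. They showed that their algorithm can cycle on a target with ties, and they left open whether it could be extended to such targets. They also suggested that these targets are much harder to learn, and that this might explain why adult grammars are totally ranked.

This article establishes a precise form of the expected difficulty. It appears when errors and memory are measured together. A learner of total rankings can discard each datum after using it. Once one stratum of tied constraints is allowed, a learner that orders violation profiles must, in the worst case, either keep nearly $N^2$ bits or make superpolynomially many errors. The bound holds for every update rule, whether the hypotheses are rankings, weightings, or arbitrary numerical Harmony functions. Its proof shows that such a learner can be forced to repeat its earlier errors in a deeply nested pattern.

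Section 1 defines the learning problem. Section 2 describes the hard languages, and section 3 states the tradeoff. Section 4 discusses its scope and earlier work, and section 5 concludes. The proofs are in the appendix. Throughout, $\log$ has base 2, and a *ternary* vector has entries in $\{-1,0,1\}$.

## 1 Learnability and Tied Constraints

### 1.1 Stratified Hierarchies as Targets

The *profile* of a candidate is the vector of its $N$ violation counts. A *system* is a finite set of inputs together with their candidates' profiles, and it is known to the learner. In the systems constructed here every input has two candidates, so an observed winner identifies its loser. A *datum* is a pair $(z,z')$ of a winner's and a loser's profile. Its *difference* is $v=z'-z$. Constraints are *binary* if all violation counts are 0 or 1.

A *stratified hierarchy* is an ordered partition of the constraints into strata. It is evaluated as in T&S:sec. 2.2.

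(1) *Pooling*

Sum the coordinates of $v$ within each stratum. The hierarchy *accepts* $v$ if the highest nonzero sum is positive. It *ties* $v$ if all the sums are zero.

The language of a target hierarchy consists of the data in the system whose differences it accepts. The target is *decisive* if it ties the candidates of no input. A decisive target may have tied constraints, but its language has no free variation.

### 1.2 Learners and Their Memory

T&S allow the learner a larger space of hypotheses than the space of targets. The space allowed here is larger still.

(2) *Hypotheses*

A *harmonic ordering* is any acyclic relation $\succ$ on profiles. It *errs* on a datum $(z,z')$ unless $z\succ z'$. It is *weighted* if, for some $w\in\mathbb R^N$, $z\succ z'$ holds exactly when $\langle w,z'-z\rangle>0$.

Every real-valued Harmony function of the profile gives a harmonic ordering. The weighted orderings include Harmonic Grammars. On a finite system they also include all stratified hierarchies, by (17).

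(3) *Learning with $S$ bits*

The learner has at most $2^S$ states and a fixed initial state. In each round it holds a harmonic ordering. A *teacher* presents a datum of the target language on which that ordering errs, if there is one, and the learner changes state.

The ordering may be any function of the state, the round number, and a random tape independent of the target. The next state may be any function of these and the datum.

The clock, the tape, and all computation within a round are free. Only what is retained about the data is charged.

Constraint Demotion fits (3) with $S=N\lceil\log N\rceil$. Start with all constraints in one stratum, and use a total refinement of the current hierarchy as the hypothesis. (Boersma (2009) shows why the hypothesis should not be evaluated by pooling.) Every error then causes a demotion. By T&S's theorem (65), a totally ranked target is learned with at most $N(N-1)/2$ errors.

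## 2 Hard Languages

### 2.1 Why Not Stratified Hypotheses?

The most direct extension of Constraint Demotion would retain stratified hierarchies as hypotheses and change only the update. A short argument in the style of Angluin 1990 excludes this.

(4) *Proposition: Stratified hypotheses*

Let $N\ge3$ and $n=\lfloor(N-1)/2\rfloor$. There is a system of $N$ binary constraints on which every learner whose hypotheses are pooled stratified hierarchies makes at least $(2^n-1)/2$ expected errors, for some decisive target and some teacher. This holds even with unlimited memory.

This obstacle disappears when weighted hypotheses are allowed, as (9) will show. The substantial question is whether some richer kind of hypothesis permits few errors *and* little memory.

### 2.2 The Basic Idea

Take constraints $A_1,\dots,A_n$, $B_1,\dots,B_n$, and $D_0,\dots,D_k$. Each nonzero ternary $x\in\mathbb R^n$ defines a target.

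(5) *The target $\mathcal H_x$*

$$\{A_i:x_i=1\}\cup\{B_i:x_i=-1\}\ \gg\ D_k\gg\dots\gg D_0\ \gg\ \text{the rest, totally ranked.}$$

Write a difference as a triple of its $A$-, $B$-, and $D$-parts. Let $e_1,\dots,e_n$ and $f_0,\dots,f_k$ be the unit vectors of $\mathbb R^n$ and $\mathbb R^{k+1}$. The systems use the following differences.

(6) *The set $\mathcal D$ of differences*

| Kind | Difference | Accepted by $\mathcal H_x$ |
|---|---|---|
| chain, $0\le j\le k$ | $\mathrm{ch}_j=(0,\ 0,\ f_j-\sum_{l<j}f_l)$ | always |
| anchor, $1\le p\le n$ | $\mathrm{an}_p=(e_p,\ -e_p,\ -f_k)$ | iff $x_p=1$ |
| probe, $a$ ternary | $\mathrm{pr}(a)=(a,\ -a,\ f_0)$ | iff $\langle a,x\rangle\ge0$ |

The last column holds because the top stratum sums $(a,-a,\cdot)$ to $\langle a,x\rangle$. Every member of $\mathcal D$ has a nonzero $D$-part, so $\mathcal H_x$ ties none of them.

The teacher holds random ternary vectors $a_1,\dots,a_m$, called *rows*, and the target is chosen orthogonal to all of them. Both $\mathrm{pr}(a_i)$ and $\mathrm{pr}(-a_i)$ are then accepted. Any hypothesis that respects the chain and an anchor can get both probes right only for vectors in some proper subspace of $\mathbb R^n$. The teacher presents an error from the first row outside that subspace.

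Now record the indices of the rows presented. Suppose that, from some moment on, row $j$ is presented before an earlier row $i$. The learner has then satisfied row $i$ without being reminded of it. Call the pair $(i,j)$ an *inversion*. Hypotheses that first fail at different rows impose independent conditions on row $i$. As a result, a learner with $S\ge m$ bits can produce only $O(S)$ inversions from any starting point.

The short record $1\,2\,3\dots m$ is therefore unavailable when $S$ is much less than $m^2$: its second half has about $m^2/4$ inversions. To keep inversions low, the record must keep returning to early rows, as in

$$1\ 2\ 1\ 3\ 1\ 2\ 1\ 4\ 1\ 2\ 1\ 3\ 1\ 2\ 1.$$

Lemma (12) shows that exponential length is then unavoidable. A word with $d$ different letters and at most $K\ge d$ inversions in each suffix has length $\exp(\Omega(d^2/K))$.

## 3 Data Complexity with Bounded Memory

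### 3.1 The Lower Bound

(7) *Theorem: Memory–error tradeoff*

There is a constant $c>0$ such that, for every sufficiently large $N$, some system with $N$ constraints, violation counts at most $2N$, and ternary differences has the following property. For every $S\ge N$ and every $S$-bit learner as in (3), there are a target and a teacher for which, with probability at least $0.99$, the number of errors is at least

$$\exp\!\left(\frac{cN^2}{S\log^4N}\right).$$

The target is decisive, and only its top stratum can contain more than one constraint. The teacher's choice depends only on the current hypothesis. For learners with weighted hypotheses, the same holds on a system of binary constraints.

A polynomial bound on expected errors thus requires $S=\Omega(N^2/\log^5N)$, although the target (5) is specified by fewer than $N$ bits. For instance, consider a weighted learner on the binary system that stores $N(\log N)^{O(1)}$ bits of weights and a list of past data. To guarantee polynomially many errors, it needs room for $\Omega(N/\log^5N)$ data.

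T&S also propose a setting with free variation, in which the learner receives all the optimal outputs for an input. Extend (3) by letting the teacher present a pair that the target ties, marked as a tie. A weighted hypothesis errs on such a pair if $\langle w,v\rangle\ne0$. In this setting two strata and a simpler teacher are enough.

(8) *Theorem: Two strata, with all optima supplied*

There is a constant $c>0$ such that, for every sufficiently large $N$, some system of $N$ binary constraints has the following property. For every $S\ge N$ and every $S$-bit learner with weighted hypotheses, there are a two-stratum target and a fixed list of at most $N$ data, ties included, such that presenting the first error in the list in each round causes at least $\exp(cN^2/(S\log^2N))$ errors with probability at least $0.99$.

### 3.2 How Much Memory Is Enough?

The next result combines standard tools from convex geometry. It shows that (7) locates the memory threshold correctly, up to logarithmic factors.

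(9) *Theorem: Nearly quadratic memory suffices*

Suppose all entries of a system's differences have absolute value at most $\Delta$, where $\Delta\ge1$. A deterministic learner with weighted hypotheses and $O(N^2\log N\log(1+\Delta))$ bits makes $O(N^2\log(1+\Delta))$ errors, for every decisive stratified target and every teacher.

No bound on running time is claimed. At the other extreme, a learner with $N\lceil\log N\rceil$ bits can try the hierarchies in turn, moving to the next after each error. The results are collected in (10).

(10) *Best worst-case error bounds under (3), for ternary differences and decisive targets*

| Targets | Bits of memory | Errors |
|---|---|---|
| totally ranked | $N\lceil\log N\rceil$ | at most $N(N-1)/2$ (T&S) |
| stratified | $N\lceil\log N\rceil$ | between $\exp(\Omega(N/\log^5N))$ and $N^N$ |
| stratified | $N^{1+\gamma}$, $0<\gamma<1$ | at least $\exp(\Omega(N^{1-\gamma}/\log^4N))$ |
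| stratified | a suitable $O(N^2\log N)$ | $O(N^2)$ |

## 4 Issues for the Tradeoff

### 4.1 Stochastic and Cyclic Hypotheses

Evaluation noise does not remove the difficulty. Suppose the hypothesis is a distribution over rankings or weightings, sampled after the datum is chosen. On the binary system, the teacher can continue for the number of rounds in (7), always presenting a datum that is misjudged with probability at least $1/(N+1)$. See (21).

Acyclicity, by contrast, is needed for this construction. A device that judges each pair separately could memorize the anchors and run a perceptron on the probes, whose labels are the signs of $\langle a,x\rangle+\frac12$. The usual margin bound gives $O(n^2)$ errors with $O(n\log n)$ bits. Its intermediate judgments, however, need not come from any ordering of profiles. I do not know whether devices of this kind can learn all stratified targets with little memory and few errors.

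### 4.2 Learnability and the Case for Total Ranking

T&S's guarantee holds for every constraint set and every order of data. Theorem (7) shows that no comparably general guarantee exists for pooled ties within (3). In that sense it supports their proposed explanation of total ranking.

The theorem is asymptotic, its constant is very small, and its constraints are artificial. It does not show that any particular linguistic analysis with ties is hard to learn, or that learning is hard under natural frequencies of data. It also remains open whether the exponent $N^2/S$ is optimal between the two ends of the memory range.

### 4.3 Relation to Earlier Work

The closest results on error-driven learning of constraint grammars concern particular update rules. Boersma (2009) shows that pooling in the *hypothesis* can prevent convergence to a totally ranked target, and he repairs the algorithm. Magri (2012) analyzes demotion and promotion rules, including the tightness of the quadratic bound for demotion. Boersma and Pater (2016) prove convergence of the perceptron learner for Harmonic Grammar. By (17), their result covers decisive stratified targets on finite systems. Magri (n.d.) shows that this learner can be very slow even where Constraint Demotion is fast. These results leave room for a better rule with equally modest memory, which (7) excludes for stratified targets.

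The methods here are closer to work on memory lower bounds. Raz (2016) proves that learning parities requires quadratic memory or exponentially many examples. Dagan, Kur, and Shamir (2019) prove quadratic memory bounds for one-pass linear problems. Marsden et al. (2022) use the principle that producing many independent vectors nearly orthogonal to a random matrix requires either memory or another look at the matrix. Lemma (14) is a row-by-row form of that principle.

Blanchard (2024) nests such tests to obtain lower bounds for convex feasibility that are superpolynomial at sufficiently fine accuracy. In dimension $d$, they apply with memory $d^{1+\gamma}$ for $\gamma<1$ if the algorithm is deterministic, and for $\gamma<1/4$ if it is randomized. The idea of withholding later tests until earlier ones are passed comes from this line of work. For accuracy $\epsilon\le e^{-d}$ and memory $d^{1+\gamma}\log(1/\epsilon)$, Yu and Blanchard (2026) prove a query bound of $(d\ln(1/\epsilon))^{\tilde\Omega(d^{(1-\gamma)/8})}$. The algorithms of Blanchard, Zhang, and Jaillet (2023), for time-consistent oracles, have exponent $O(d^{1-\gamma})$.

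Those lower bounds hide random real subspaces and use oracles that change over time. They do not give bounds for stratified hierarchies. Theorem (7) has discrete targets and a teacher without memory, and it obtains the exponent $N^{1-\gamma}$, up to logarithms, against randomized learners for every $0\le\gamma<1$. The problems differ, so no improvement for general convex feasibility is claimed. To my knowledge, the inversion argument and theorems (7) and (8) are new.

## 5 Summary and Conclusions

Under total ranking, a learner can make few errors while storing no more than a grammar. With one stratum of pooled constraints, no learner that orders violation profiles can guarantee both on all systems and all orders of data. Nearly quadratic memory restores a quadratic error bound, and nearly quadratic memory is necessary for any polynomial bound. In this worst-case sense, total ranking is what allows Constraint Demotion to forget its data.

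## Appendix: Inversions and Error Bounds

Section A.1 proves the lemma on words. Section A.2 applies it to a game about subspaces, and section A.3 derives (7) and (8) from that game. Sections A.4 and A.5 prove (4) and (9).

### A.1 Words with Few Inversions

(11) **Def.** An *inversion* of a word over a finite ordered alphabet is a pair of letters $i<j$ such that $j$ occurs in the word and no $i$ precedes the first $j$. The letter $i$ need not occur.

(12) **Lemma** Let $u$ be a word of length $T$ containing exactly $d\ge2$ different letters. Suppose every suffix of $u$, including $u$ itself, has at most $K$ inversions, where $K\ge d$. Then

$$\ln T\ge\frac{d^2}{31000K}.$$

**Proof** Removing unused letters from the alphabet creates no inversions, so let the alphabet be $\{1,\dots,d\}$. Put $r=\lceil248K/d\rceil$, so that $248\le r\le249K/d$. If $r>d$, then $d^2/K<248$, and the claim follows from $T\ge2$. Assume $r\le d$.

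The plan is to select occurrences of the letters, from the largest letter down. Each letter will multiply a weighted count of the selected positions by $1+\Omega(1/r)$.

*Step 1: A periodic word.* Let $\bar u$ be the infinite word obtained by repeating the reversal of $u$. Read $\bar u$ backward from position $t$, including $t$. Let $R_i(t)$ be the number of different letters greater than $i$ that are met before any $i$.

This reading consists of a suffix of $u$ followed by zero or more copies of $u$. An inversion $(i,j)$ of it is an inversion of that suffix if $j$ occurs there, and otherwise it is an inversion of $u$. Hence

$$\sum_iR_i(t)\le2K\qquad\text{for all }t.$$

*Step 2: Selected positions.* Define sets of positions $Q_{d-r+1}\subseteq Q_{d-r}\subseteq\dots\subseteq Q_1$ as follows. The set $Q_{d-r+1}$ contains one occurrence of each of the $r$ largest letters in each period, at the same places in every period.

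Given $Q_{i+1}$, with $i\le d-r$, scan $\bar u$ from the left with a counter $g_i$, initially 0.

- At a position in $Q_{i+1}$, add 1 to the counter.
- At an occurrence of $i$, if the counter is at least $r$, select that position and reset the counter to 0.

Let $Q_i$ be $Q_{i+1}$ together with the newly selected positions. Let $g_i(t)$ be the counter's value after position $t$ is processed.

Positions in $Q_i$ carry letters at least $i$. Moreover, any $r$ consecutive members of $Q_i$ carry different letters. Indeed, two selected occurrences of one of the $r$ largest letters are separated by selected occurrences of the other $r-1$. Two selected occurrences of a smaller letter $j$ are separated by at least $r$ members of $Q_{j+1}$.

*Step 3: Weights.* Call a letter $i\le d-r$ *overdue* at $t$ if $g_i(t)\ge2r$. In that case no $i$ has occurred since the counter last rose to $r$, and at least $r$ members of $Q_{i+1}$ have passed since then. By step 2, $R_i(t)\ge r$. By step 1, at most $2K/r$ letters are overdue at any position.

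Let $h_i(t)$ be the number of overdue letters in $\{i,\dots,d-r\}$. Put $\lambda=1+1/r$ and

$$F_i(L)=\sum_{t\in Q_i,\ t\le L}\lambda^{h_i(t)},\qquad \mu_i=\liminf_{L\to\infty}\frac{F_i(L)}L.$$

Then $\mu_{d-r+1}=r/T$ and $\mu_1\le\lambda^{2K/r}\le e^{2K/r^2}$.

*Step 4: Growth.* Fix $i\le d-r$. List $Q_{i+1}$ as $t_1<t_2<\cdots$, and put $\omega_l=\lambda^{h_{i+1}(t_l)}$. The function $h_{i+1}$ changes only at members of $Q_{i+1}$. At each of them at most one counter is reset, so $h_{i+1}$ falls by at most 1. Thus $\omega_{l+1}\ge\omega_l/\lambda$, and

$$\omega_l\ge e^{-3}\omega_s\qquad\text{for }s\le l<s+3r.$$

Let $G_l\ge0$ be the weight gained in the interval $[t_l,t_{l+1})$ on passing from $F_{i+1}$ to $F_i$. It includes $\omega_l/r$ if $i$ is overdue at $t_l$. It includes $\omega_l$ if the interval contains a selected occurrence of $i$. I claim that, for every $s$,

$$\sum_{l=s}^{s+3r-1}G_l\ge e^{-3}\omega_s.$$

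If one of these $3r$ intervals contains a selected $i$, that interval alone gives the bound. Otherwise $g_i$ is not reset in them. Then $i$ is overdue at $t_l$ for each of the last $r$ values of $l$, and each contributes at least $e^{-3}\omega_s/r$. This proves the claim.

Sum the claim over the windows contained in $[1,L]$. Each $G_l$ is counted at most $3r$ times. At most $3r$ values of $s$ with $t_s\le L$ are omitted, and the weights are bounded. Since $3e^3<61$,

$$F_i(L)\ge\Bigl(1+\frac1{61r}\Bigr)F_{i+1}(L)-O(1),$$

where the last term is bounded independently of $L$. Hence $\mu_i\ge(1+1/(61r))\mu_{i+1}$.

*Step 5: Conclusion.* Apply step 4 for all $d-r$ values of $i$, and use $\ln(1+1/(61r))\ge1/(62r)$. With the values from step 3,

$$\ln T\ \ge\ \ln r+\frac{d-r}{62r}-\frac{2K}{r^2}\ \ge\ \frac d{62r}-\frac{2K}{r^2}.$$

By the choice of $r$, $2K/r^2\le d/(124r)$. So $\ln T\ge d/(124r)\ge d^2/(124\cdot249K)\ge d^2/(31000K)$. $\square$

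### A.2 The Subspace Game

(13) **Def.** In the *subspace game*, rows $a_1,\dots,a_m$ are drawn independently and uniformly from $\{-1,0,1\}^n$. A deterministic player has at most $2^S$ states and a fixed initial state. In each round, as a function of its state and the round number, it does one of two things.

- It *idles*, changing state without receiving information.
- It *proposes* a proper linear subspace $Z\subsetneq\mathbb R^n$. If $Z$ contains all the rows, the game ends. Otherwise the player receives $(i,a_i)$ for the least $i$ with $a_i\notin Z$. Its next state is a function of its state, the round number, and this pair.

The *record* is the word formed by the indices received. The *duration* is the number of rounds before the one in which the game ends, or infinity if it never ends.

The next two lemmas concern a run that starts in a fixed round from a fixed state, both independent of the rows, and is cut off after a fixed number of rounds.

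View each proposal as a sequence of *tests* "$a_1\in Z$?", "$a_2\in Z$?", and so on, stopping at the first failure. A row is *hidden* until it first fails a test, and its value is then *exposed*. Let $V_i$ be the intersection of the subspaces whose tests row $i$ has passed while hidden, initially $\mathbb R^n$.

The test outcomes and exposed values determine the next test. Consequently, given this history, the hidden rows are independent, and a hidden row $i$ is uniform on the ternary points of $V_i$.

(14) **Lemma** The record has at least $K$ inversions with probability at most $2^m3^{-K/2}$.

**Proof** Let $q_i>0$ be the fraction of ternary vectors that lie in $V_i$. Define

$$\Phi=2^{\#\{\text{hidden rows}\}}\prod_{i=1}^mq_i^{-1/2}.$$

Initially $\Phi=2^m$. Testing an exposed row does not change $\Phi$. Suppose a hidden row is tested and has conditional probability $\pi$ of passing. A pass multiplies its $q_i$ by $\pi$. A failure exposes the row and leaves $q_i$ unchanged. The expected factor by which $\Phi$ changes is therefore

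$$\sqrt\pi+\frac{1-\pi}2=1-\frac{(1-\sqrt\pi)^2}2\le1.$$

So $\mathbb E\Phi\le2^m$ at the end of the run.

Let $J_i$ be the set of $j$ for which $(i,j)$ is an inversion of the record. For $j\in J_i$, let $Z_j$ be the subspace proposed when $j$ was first recorded. Row $i$ was hidden in that round and passed its test, so the final $V_i$ lies in $Z_j$. Also, $Z_j$ contains $a_l$ for all $l<j$, and it does not contain $a_j$.

It follows that the rows $a_j$ with $j\in J_i$ are linearly independent modulo $V_i$: a nontrivial combination of them lies outside $Z_j$ for the largest $j$ with a nonzero coefficient. Thus $\dim V_i\le n-|J_i|$.

A subspace of dimension $s$ projects injectively onto some $s$ coordinates, so it has at most $3^s$ ternary points (the argument of Odlyzko 1988). Hence $q_i\le3^{-|J_i|}$. If the record has at least $K$ inversions, then $\Phi\ge3^{K/2}$. Markov's inequality gives the result. $\square$

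(15) **Lemma** The probability that the game ends during the run with fewer than $m/2$ different letters in the record is at most $(8/9)^{m/2}$.

**Proof** Let $X$ count the rows that have passed their first test, and let $Y$ count the rows not yet tested. A proper subspace contains at most a third of the ternary vectors. So each first test is passed with conditional probability at most $1/3$. It follows that $2^X(4/3)^Y$ is a supermartingale, with initial value $(4/3)^m$.

When the game ends, every row has been tested, and every row absent from the record has passed its first test. The event in the lemma therefore implies $X>m/2$. Its probability is at most $(4/3)^m2^{-m/2}=(8/9)^{m/2}$. $\square$

(16) **Theorem** If $S\ge m\ge4$, the duration of the game is at least $\exp(m^2/(500000S))$, except with probability at most $2(8/9)^{m/2}$.

**Proof** For every round $t\le2^m$ and every state, consider the run started there and cut off after round $2^m$. All these runs use the same rows. By (14) and a union bound, the probability that any of their records has at least $4S$ inversions is at most

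$$2^m\cdot2^S\cdot2^m3^{-2S}\le(8/9)^S\le(8/9)^{m/2}.$$

Exclude this event, and also the event in (15) for the run from the initial state in round 1.

Suppose the duration is less than the stated bound. Then the game ends by round $2^m$. Every nonempty suffix of its record is the record of one of the runs just considered, so it has at most $4S$ inversions. The record contains $d$ different letters, with $m/2\le d\le m\le4S$. By (12), its length is at least

$$\exp\!\left(\frac{(m/2)^2}{31000\cdot4S}\right)=\exp\!\left(\frac{m^2}{496000S}\right).$$

The duration is at least the length of the record, which gives a contradiction. $\square$

### A.3 From Learners to Players

(17) **Lemma** For every stratified hierarchy and every $\Delta\ge1$, there is $w^*\in[1,(1+\Delta)^N]^N$ with the following property. For every integer vector $v$ with $\|v\|_\infty\le\Delta$, $\langle w^*,v\rangle\ge1$ if $v$ is accepted, and $\langle w^*,v\rangle=0$ if $v$ is tied.

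**Proof** Working upward, give each constraint weight $1+\Delta W$, where $W$ is the total weight of all strictly lower strata. If $v$ is accepted, the deciding stratum contributes at least $1+\Delta W$, and the lower strata contribute at least $-\Delta W$. If $v$ is tied, every stratum contributes zero. Moving up past a stratum of size $s$ multiplies the weight by $1+\Delta s\le(1+\Delta)^s$. $\square$

(18) **Lemma** Let $m=\lfloor(n-1)/\log(n+1)\rfloor$. For any ternary $a_1,\dots,a_m\in\mathbb R^n$, there are a ternary $x$ and an index $p$ with $x_p=1$ and $\langle a_i,x\rangle=0$ for all $i$.

**Proof** This is the pigeonhole argument of Siegel's lemma. As $\xi$ ranges over $\{0,1\}^n$, each $\langle a_i,\xi\rangle$ takes at most $n+1$ values. Since $(n+1)^m<2^n$, two different vectors $\xi$ agree on all $m$ inner products. Take their difference, with its sign chosen so that some coordinate is 1. $\square$

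For theorem (7), set

$$n=\Bigl\lfloor\frac N{\log N}\Bigr\rfloor,\qquad k=\Bigl\lceil\frac n2\log n\Bigr\rceil+1,\qquad m=\Bigl\lfloor\frac{n-1}{\log(n+1)}\Bigr\rfloor.$$

For large $N$ we have $2n+k+1\le N$, and $m=(1+o(1))N/\log^2N$. Add constraints on which all differences are zero to bring the total to $N$.

The *full system* has an input with profiles $z$ and $z+v$ whenever $v\in\mathcal D$ and both profiles lie in $\{0,\dots,2N\}^N$. The *binary system* has one input for each $v\in\mathcal D$, whose profiles are the negative and positive parts of $v$. Every $\mathcal H_x$ is decisive on both systems.

The next lemma is a cancellation argument of the kind used by Scott (1964). It relies on the Steinitz lemma in the form proved by Grinberg and Sevast'yanov (1980): for any norm on $\mathbb R^N$, a finite sequence of vectors of norm at most 1 with sum zero can be reordered so that all partial sums have norm at most $N$.

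(19) **Lemma** For every harmonic ordering $\succ$ there is $w\in\mathbb R^N$ with the following property. If $v\in\mathcal D$ and $\langle w,v\rangle\le0$, then the full system has an input with profiles $z,z+v$ for which $z\succ z+v$ fails.

**Proof** Let $P$ be the set of $v\in\mathcal D$ such that $z\succ z+v$ whenever both profiles lie in $\{0,\dots,2N\}^N$. Suppose that $0$ lies in the convex hull of $P$. The vectors are integral, so the convex coefficients can be taken rational. Some nonempty sequence of members of $P$ therefore sums to zero.

Reorder this sequence by the Steinitz lemma for the maximum norm. Starting at $(N,\dots,N)$, its partial sums trace a closed walk in $\{0,\dots,2N\}^N$. Each profile on the walk is preferred to the next, contradicting acyclicity.

So $0$ is outside the convex hull of the finite set $P$, and some $w$ has $\langle w,v\rangle>0$ for all $v\in P$. This $w$ has the required property. $\square$

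(20) **Lemma** Suppose $w$ has positive inner product with $\mathrm{ch}_0,\dots,\mathrm{ch}_k$ and with some $\mathrm{an}_p$. Then there is a proper subspace $Z(w)\subsetneq\mathbb R^n$, depending only on $w$, such that every ternary $a\notin Z(w)$ satisfies $\langle w,\mathrm{pr}(a)\rangle\le0$ or $\langle w,\mathrm{pr}(-a)\rangle\le0$.

**Proof** Let $y_i$ be the weight of $A_i$ minus the weight of $B_i$. Let $\delta_j$ be the weight of $D_j$. The chain gives $\delta_0>0$ and $\delta_j>\sum_{l<j}\delta_l$. Together with the anchor, this gives

$$y_p>\delta_k>2^{k-1}\delta_0\ge n^{n/2}\delta_0.$$

Define

$$Z(w)=\operatorname{span}\{a\in\{-1,0,1\}^n:|\langle a,y\rangle|<\delta_0\}.$$

Since $\langle w,\mathrm{pr}(\pm a)\rangle=\delta_0\pm\langle a,y\rangle$, the assertion about $a\notin Z(w)$ holds.

Suppose $Z(w)=\mathbb R^n$. Then some invertible ternary $n\times n$ matrix $M$ satisfies $\|My\|_\infty<\delta_0$. By Cramer's rule, $y_p=\det M'/\det M$, where $M'$ is $M$ with column $p$ replaced by $My$. The denominator is a nonzero integer. By Hadamard's inequality, the numerator has absolute value at most $n^{n/2}\delta_0$. This contradicts the lower bound on $y_p$. $\square$

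**Proof of (7)** Use the full system. For each harmonic ordering, fix a vector $w$ as in (19). For each $v\in\mathcal D$ with $\langle w,v\rangle\le0$, also fix a pair $(z,z+v)$ on which the ordering fails, and call it the *witness* for $v$. These choices depend only on the ordering and $v$.

For weighted hypotheses on the binary system, take instead a weight vector defining the hypothesis. The witness for $v$ is then the system's one pair with difference $v$. The rest of the proof is the same in both cases.

*The target and teacher.* Draw the rows as in (13). Choose $x$ and $p$ from them by (18), using a fixed rule, and take $\mathcal H_x$ as the target. Given a hypothesis with associated vector $w$, the teacher applies the first available rule below.

1. If $\langle w,v\rangle\le0$ for some $v$ among $\mathrm{ch}_0,\dots,\mathrm{ch}_k,\mathrm{an}_p$, present the witness for the first such $v$.
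2. If some row lies outside $Z(w)$, take the first such row $a_i$. Present the witness for the first of $\mathrm{pr}(a_i),\mathrm{pr}(-a_i)$ that has nonpositive inner product with $w$. One exists by (20).
3. Present the first error in a fixed ordering of the language, if there is any error.

By (6) and (18), the target accepts every difference used in rules 1 and 2. These rules therefore present data of the target language on which the hypothesis errs.

*The players.* Fix the learner's random tape. For each $p'\in\{1,\dots,n\}$, define a player with the learner's states. If rule 1 applies with $p'$ in place of $p$, the player idles and performs the learner's update on that witness. Otherwise it proposes $Z(w)$. On receiving a row, it forms the witness in rule 2 and performs the learner's update.

Each of these $n$ players is defined without reference to the rows. We have $S\ge N\ge m\ge4$. By (16) and a union bound, all $n$ games have duration at least $\exp(m^2/(500000S))$, except with probability at most $2n(8/9)^{m/2}$. This probability is below $0.01$ for large $N$.

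The actual learning run agrees with the game for $p'=p$ until that game ends, and every round before the end is an error. So the learner makes at least $\exp(m^2/(500000S))$ errors with probability at least $0.99$ over the rows and the tape together. By averaging, some fixed choice of rows gives this probability over the tape alone. That choice fixes the target and the teacher. Substituting $m=(1+o(1))N/\log^2N$ completes the proof. $\square$

(21) **Remark** Suppose a hypothesis on the binary system is a distribution over weight vectors. Let $P$ be the set of $v\in\mathcal D$ that receive a positive value with probability greater than $N/(N+1)$. By a union bound, any $N+1$ or fewer members of $P$ are positive under a common weight vector. By Carathéodory's theorem, $0$ is then outside the convex hull of $P$.

Use a vector $w$ positive on $P$ in the proof of (7), treating the learner's samples as part of its tape and counting every presentation as a round. Each datum presented by rules 1 and 2 has its difference outside $P$. It is therefore misjudged with probability at least $1/(N+1)$, as claimed in section 4.1.

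**Proof of (8)** Now let $n=\lfloor N/2\rfloor$, and take $m$ as in (18), so that $m=(\frac12+o(1))N/\log N$. Use only the constraints $A_i$ and $B_i$, with one unviolated constraint added if $N$ is odd. For each ternary $a$, there is an input whose profiles are the negative and positive parts of $(a,-a)$.

Draw the rows, and choose $x$ and $p$ by (18). The target has the top stratum of (5), and all other constraints form its second stratum. The two sums for $(a,-a)$ are $\langle a,x\rangle$ and $-\langle a,x\rangle$. So the target accepts $(e_p,-e_p)$ and ties every $(a_i,-a_i)$. List these data in that order.

For a weight vector $w$, define $y$ as in (20). If $y_p\le0$, the first datum is an error, and the corresponding player idles. Otherwise $y^\perp$ is a proper subspace, and the player proposes it. The first error in the list is then exactly the first row outside $y^\perp$. Apply (16), the union bound over the $n$ possible values of $p$, and averaging, as in the proof of (7). $\square$

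### A.4 Stratified Hypotheses

**Proof of (4)** Take constraints $X_1,\dots,X_n,Y_1,\dots,Y_n,D$, with one unviolated constraint added if needed. Identify each constraint with its unit vector. For $U\subseteq\{1,\dots,n\}$, let $\mathcal G_U$ have top stratum $\{X_i:i\in U\}\cup\{Y_1,\dots,Y_n\}$, followed by $D$ and then the rest.

The system has one binary input for each difference below. Each has a nonzero $D$-coordinate, so all the targets $\mathcal G_U$ are decisive. The *preliminary* differences are

$$Y_1-D,\qquad Y_i-Y_j+D\quad(i\ne j),\qquad Y_1-X_i+D.$$

Every $\mathcal G_U$ accepts them. For each $U'\subseteq\{1,\dots,n\}$ there is also the difference

$$v_{U'}=\sum_{i\notin U'}X_i-\sum_{i\in U'}X_i+\eta_{U'}+D,$$

where $\eta_{U'}$ is a fixed ternary vector on the $Y$-coordinates with sum $|U'|-1$. The top stratum of $\mathcal G_U$ sums $v_{U'}$ to $|U\setminus U'|+|U'\setminus U|-1$. So $\mathcal G_U$ accepts $v_{U'}$ whenever $U\ne U'$.

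If the hypothesis errs on a preliminary difference, the teacher presents the first such error. Otherwise, the three kinds of preliminary difference imply in turn that $Y_1$ strictly dominates $D$, that all the $Y_i$ share a stratum, and that no $X_i$ is above that stratum. Let $U'$ be the set of $i$ with $X_i$ in that stratum, and call it the learner's *guess*. The hypothesis's highest nonzero sum on $v_{U'}$ is $-1$. If $U'\ne U$, the teacher presents this error.

Until the guess is $U$, the data do not depend on $U$. For a fixed tape the guesses therefore follow a fixed sequence, with at most one per round. The $j$th different set guessed costs at least $j-1$ errors when it is the target, and a set never guessed costs infinitely many. The average over $U$ is at least $(2^n-1)/2$. Averaging over the tape gives the result. $\square$

### A.5 Learning with Nearly Quadratic Memory

The learner uses the center-of-gravity method and periodically discards data. Cutting-plane methods were applied to error-driven learning by Maass and Turán (1994). Discarding cuts to save memory is also standard (see Blanchard, Zhang, and Jaillet 2023). Two published results are needed.

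- A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum 1960).
- If a finite family of convex sets in $\mathbb R^N$ has an intersection of finite positive volume $V$, then some subfamily of at most $2N$ sets has an intersection of volume at most $(CN)^{2N}V$, for an absolute constant $C$ (Naszódi 2016).

**Proof of (9)** Let $R=2(1+\Delta)^N$. The learner stores a list of differences. Let $\Pi$ be the set of $w\in[0,R]^N$ with $\langle w,v\rangle\ge0$ for every stored $v$. The hypothesis is the centroid of $\Pi$.

Take $w^*$ for the target from (17). The cube $w^*+[0,1/(N\Delta)]^N$ lies in $\Pi$ whichever data are stored. Hence at all times

$$(N\Delta)^{-N}\le\operatorname{vol}\Pi\le R^N.$$

On an error the learner stores the difference $v$. The centroid has nonpositive inner product with $v$, so the volume is multiplied by at most $1-1/e$.

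Choose $L=O(N\log N)$ with $(1-1/e)^{L/2}(CN)^{2N}\le1$. After every $L$ errors, apply Naszódi's theorem to the box and the stored halfspaces. Keep the box and the at most $2N$ differences selected. Each full cycle of $L$ errors and one pruning multiplies the volume by at most $(1-1/e)^{L/2}$.

The number of errors is therefore at most

$$L+O\bigl(N\log(RN\Delta)\bigr)=O\bigl(N^2\log(1+\Delta)\bigr).$$

The state consists of at most $2N+L$ differences, each taking $O(N\log(1+\Delta))$ bits, and a counter up to $L$. $\square$

## References

Angluin, Dana. 1990. Negative results for equivalence queries. *Machine Learning* 5:121–150.

Blanchard, Moïse. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

Blanchard, Moïse, Junhui Zhang, and Patrick Jaillet. 2023. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.

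Boersma, Paul. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry* 40:667–686.

Boersma, Paul, and Joe Pater. 2016. Convergence properties of a gradual learning algorithm for Harmonic Grammar. In *Harmonic Grammar and Harmonic Serialism*, ed. John McCarthy and Joe Pater. Sheffield: Equinox.

Dagan, Yuval, Gil Kur, and Ohad Shamir. 2019. Space lower bounds for linear prediction in the streaming model. In *Conference on Learning Theory*, 929–954.

Grinberg, V. S., and S. V. Sevast'yanov. 1980. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14:125–126.

Grünbaum, Branko. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10:1257–1261.

Maass, Wolfgang, and György Turán. 1994. How fast can a threshold gate learn? In *Computational learning theory and natural learning systems*, vol. 1. Cambridge, Mass.: MIT Press.

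Magri, Giorgio. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29:213–269.

Magri, Giorgio. n.d. Error-driven learning in Harmonic Grammar. Rutgers Optimality Archive ROA-1285.

Marsden, Annie, Vatsal Sharan, Aaron Sidford, and Gregory Valiant. 2022. Efficient convex optimization requires superlinear memory. In *Conference on Learning Theory*.

Naszódi, Márton. 2016. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete & Computational Geometry* 55:243–248.

Odlyzko, Andrew. 1988. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory A* 47:124–133.

Raz, Ran. 2016. Fast learning requires good memory: A time-space lower bound for parity learning. arXiv:1602.05161.

Scott, Dana. 1964. Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1:233–247.

Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.

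Yu, Jialin, and Moïse Blanchard. 2026. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
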